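# The Smoothed Complexity of Querying Earth Mover's Distance against a Set of Low Doubling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the query problem of Ding, Chen, Yang and Wang: decide whether the earth mover's distance (EMD) between two weighted sets $A,B\subset\mathbb R^d$, of at most $n$ points each, lies above or below a threshold $T$. Known algorithms for low doubling dimension become quadratic in $n$ when the gap $\delta=|\mathcal{EMD}(A,B)-T|$ is small. We show that a little noise removes this barrier.

Suppose that $A$ has doubling dimension $\rho$, that $d\ge 12\log n$, and that $B$ arises from an arbitrary set by adding independent Gaussian noise of standard deviation $\sigma$ to every coordinate. Let $\Delta$ be the diameter of the input before the noise, and let $\phi=d+\Delta/\sigma$. Our algorithm never errs, and for polynomially bounded integer weights its expected running time is $n^{3/2+o(1)}\phi^{O(\rho)}\operatorname{polylog}(\Delta/\delta)$. The weights and the threshold may be chosen after the noise.

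In this model, the exponent $3/2$ is optimal under the Orthogonal Vectors Conjecture, already for $\rho=O(1)$ and $\phi=\operatorname{polylog}n$. Under the same conjecture, the exponent without noise is $2$.

## 1 Introduction

Let $A$ and $B$ be weighted point sets in $\mathbb R^d$ with equal total weight. Their *earth mover's distance* is the smallest average distance over which the weight of $A$ must be carried to turn it into $B$. Ding et al. [12] posed the **EMD query problem**, which asks only on which side of a threshold $T$ this value lies.

For sets of diameter $\Delta$ and doubling dimension $\rho$, they reduce a query with gap $\delta$ to an instance on $(\Delta/\delta)^{O(\rho)}$ points. This works well for clear-cut queries. Once $\delta$ falls to about $\Delta n^{-1/\rho}$, however, the reduced instance can be the whole input, and we are back to a flow problem with $n^2$ arcs.

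Does low intrinsic dimension help with close queries too? We show that in the worst case it does not, assuming the Orthogonal Vectors Conjecture and that only $A$ is known to be low-dimensional. But the two sets often play different roles, as in the following examples.

**i. Checking a dataset against a reference.** A curated set $A$ is compared with a set $B$ received from outside. We may know that $A$ has low intrinsic dimension. About $B$ we know little, except that it carries measurement noise.

**ii. Comparing with privatized data.** The owner of $B$ adds Gaussian noise to every record before releasing it.

This suggests a smoothed analysis in the sense of Spielman and Teng [22]: an adversary chooses both sets, and then $B$ is perturbed.

**Our contribution.** We determine the exponent of $n$ in this model. Assume that $d\ge12\log n$, and let $\phi=d+\Delta/\sigma$.

**(1)** We give an algorithm with expected running time $n^{3/2+o(1)}\phi^{O(\rho)}$, times a polynomial in $\log(\Delta/\delta)$ and the bit length of the weights (Theorem 2). For $\rho=O(1)$, $\phi=n^{o(1)}$ and polylogarithmically many bits, this is $n^{3/2+o(1)}$. The exponent does not depend on $\rho$. The set $A$ need not be smooth or evenly spread, and $B$ need not be low-dimensional. For unit weights, the algorithm also gives an exactly optimal matching with high probability (Corollary 1).

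**(2)** Under the Orthogonal Vectors Conjecture, the exponent $3/2$ cannot be lowered, and without noise it rises to $2$ (Theorem 3). The first bound uses weights chosen after the noise, which our algorithm allows.

### 1.1 Existing Methods for Computing EMD

Minimum cost flow algorithms [10, 8] compute the EMD to high precision in $n^{2+o(1)}+O(n^2d)$ time. To our knowledge, this was the best bound for our setting.

Faster high-precision algorithms are known for special inputs of low *ambient* dimension. Sharathkumar [21] treats matchings of integer points in the plane. Gattani, Raghvendra and Shirzadian [13] treat two samples from one distribution, using $\tilde O(n^{2-1/(2d)})$ weighted nearest neighbor operations. Jacobs and Phillips [16] treat squared distances on a regular grid. Rohatgi [19] proved that exact EMD conditionally needs quadratic time in slowly growing dimension. The smoothed analysis of Brunsch et al. [9] perturbs the arc costs of an explicit network, so it does not go below the number of arcs.

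In doubling metrics, Li [17] gave a constant factor approximation. The schemes in [1, 12] reach any accuracy $\epsilon$, at a cost of $\epsilon^{-O(\rho)}$. In general dimension, the subquadratic algorithms of [6, 7] lose their advantage as $\epsilon\to0$. Multiscale solvers [20, 14, 18] refine a small set of candidate pairs and are very fast in practice. The near-linear bound for the recent solver of Maggioni [18] holds at fixed accuracy, under conditions on the hierarchy and the searches.

We borrow several ideas. The coarse-to-fine structure comes from [12, 14, 20], and charging work to nearly optimal cells is standard in Lipschitz optimization [4]. Lemma 2 uses random sampling in the style of Clarkson and Shor [11]. Lemma 3 rests on Aurenhammer's lifting of additively weighted Voronoi diagrams [3], and our use of it is inspired by Macbeath regions in convex approximation [2]. Corollary 1 is a winner-gap argument as in [5].

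### 1.2 Preliminaries

Throughout, $|A|,|B|\le n$ with $n\ge2$, and $\log$ has base $2$. Arithmetic and rounding take unit time.

**Definition 1 (EMD).** Let the points $a\in A$ and $b\in B$ have nonnegative integer weights $\alpha_a$ and $\beta_b$, each family summing to $W$. A *plan* is a nonnegative matrix $\pi$ on $A\times B$ with row sums $\alpha_a/W$ and column sums $\beta_b/W$. We put
$$\operatorname{cost}(\pi)=\sum_{a,b}\pi(a,b)\|a-b\|,\qquad \mathcal{EMD}(A,B)=\min_\pi\operatorname{cost}(\pi).$$
The *excess* of a plan is $\operatorname{ex}(\pi)=\operatorname{cost}(\pi)-\mathcal{EMD}(A,B)$.

**Definition 2 (Doubling Dimension).** The doubling dimension of $A$ is the least $\rho\ge1$ such that every ball of the metric space $A$ is covered by at most $2^\rho$ balls of $A$ of half the radius. Note that $\rho\le\log n$.

**Definition 3 (Smoothed Instance).** Fix $A$ and points $b_1^0,b_2^0,\ldots$ in $\mathbb R^d$, all within distance $\Delta$ of each other, and fix $\sigma>0$. The set $B$ consists of the points $b_j=b_j^0+\sigma\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. The weights and the threshold may depend on $B$. We write $\phi=d+\Delta/\sigma$.

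A set is *$r$-separated* if its pairwise distances are at least $r$. By repeated halving, an $r$-separated subset of $A$ of diameter at most $D$, where $D\ge r$, has at most $(4D/r)^\rho$ points. We call this the *packing bound*.

Assume $|A|\ge2$. Fix $p_0\in A$, let $r_0=\max_{a\in A}\|a-p_0\|$, and let $r_i=r_0/4^i$.

**Claim 1.** *In expected time $2^{O(\rho)}nd\log n$, one can build a tree with $O(n)$ nodes and leaf set $A$ whose nodes give nested partitions of $A$ into level-$i$ clusters, $i\ge0$. Level $0$ is $\{A\}$. Each level-$i$ cluster contains a center within distance $r_i$ of all its points. The level-$i$ centers are $(r_i/100)$-separated.*

This follows from the net tree of Har-Peled and Mendel [15], which is built in the stated time. Each of its nodes $v$ has a representative and a level $l(v)$, equal to $-\infty$ at the leaves. The points below $v$ lie within $2.2\cdot11^{l(v)}$ of the representative, and they include all points within $0.3\cdot11^{l(\mathrm{parent}(v))-1}$ of it. For $i\ge1$, take the highest nodes with $2.2\cdot11^{l(v)}\le r_i$. By the packing bound, each cluster has $2^{O(\rho)}$ subclusters at the next level, and these can be listed in $2^{O(\rho)}$ time.

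**Organization.** Section 2 shows that a smoothed instance has few nearly tight pairs. Section 3 gives an algorithm whose work is governed by the number of such pairs. Section 4 proves the lower bounds.

## 2 Counting Nearly Tight Pairs

A *potential* is a function $u:A\to\mathbb R$. Write $c_u(a,x)=\|a-x\|-u(a)$. A pair $(a,b)$ is *$\eta$-tight* for $u$ if
$$c_u(a,b)\le\min_{a'\in A}c_u(a',b)+\eta.$$
A set $S\subseteq A$ is *$\eta$-flat at $x$* if the values $c_u(a,x)$, $a\in S$, differ by at most $\eta$.

**Theorem 1.** *Consider a smoothed instance with $d\ge12\log n$. Let $N\subseteq A$ be a fixed $r$-separated set, and let $K\ge1$ be a constant. Let $Z$ be the maximum, over all $1$-Lipschitz potentials, of the number of $Kr$-tight pairs in $N\times B$. Then*
$$\mathbb E Z\le n^{3/2}\phi^{O(\rho)}\log(2+\Delta/r).$$

**Our approach and high-level idea.** To see where $3/2$ comes from, let $N$ be a grid of spacing $r$ on a smooth surface. A function with a nondegenerate minimum stays within $r$ of that minimum on a ball of radius about $\sqrt r$. Such a ball holds about $\sqrt n$ grid points. We must show that no doubling set does much worse, even if the potential is chosen after seeing $B$.

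We split $N$ into $\sqrt n$ groups. In one group, suppose that a point $a$ is nearly tight for two independent copies $b,b'$ of a noisy point. We construct a point $w$ between $b$ and $b'$ at which $a$ is still nearly tight. Moreover, the *whole* nearly tight set of $w$ must be flat at $b'$, which is unlikely if that set is large. This bounds the expected count for a fixed potential. The groups are small enough for a union bound over all potentials.

In this section we scale so that $\sigma=1$. Let $b=b^0+\xi$ be one of the noisy points. Call $b$ *short* if $\|\xi\|\le2\sqrt d$. This fails with probability at most $e^{-d/2}$. A short $b$ is within distance $\phi$ of every point of $A$.

**Lemma 1.** *Let $a_0,\ldots,a_j\in A$ with $j\le d-2$. Suppose that $a_i$ has distance $t_i>0$ from the affine hull of $a_0,\ldots,a_{i-1}$, for $1\le i\le j$. For every fixed potential,*
$$\Pr\big[b\text{ is short and }\{a_0,\ldots,a_j\}\text{ is }\eta\text{-flat at }b\big]\le\phi^2\prod_{i=1}^j\frac{2\phi\eta}{t_i}.$$

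*Proof.* Let $t=\|b-a_0\|$, and let $x$ be the projection of $b-a_0$ onto the span of the vectors $a_i-a_0$. Then $t^2-\|x\|^2$ is independent of $x$. It is the squared norm of a shifted standard Gaussian vector in at least two dimensions, so its density is at most $1/2$. Hence $(x,t^2)$ has joint density at most $1$.

On the event in question, $t^2\le\phi^2$, and $\|a_i-b\|$ lies in a subinterval of $[0,\phi]$ of length at most $2\eta$ determined by $t$. We have
$$\|a_i-b\|^2=t^2-2\langle a_i-a_0,x\rangle+\|a_i-a_0\|^2.$$
So $\langle a_i-a_0,x\rangle$ lies in an interval of length $2\phi\eta$ determined by $t$. This confines $x$ to a parallelepiped of volume $\prod_i(2\phi\eta/t_i)$. Integrate over $t^2$. ∎

Put $k=\lceil\rho\rceil$ and $\ell=(k+4)\ln n$. Then $k\le d-2$ and $\ell\le\phi^{O(1)}$.

**Lemma 2.** *The set $N$ has a partition into at most $\lceil\sqrt n\rceil$ groups, each of size at most $2\sqrt n+\ell$, with the following property. If $S$ lies in one group and $|S|>2\ell$, then for every fixed potential, every noisy point $b$ and every $\eta\ge r$,*
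$$\Pr\big[b\text{ is short and }S\text{ is }\eta\text{-flat at }b\big]\le\frac{(\phi\eta/r)^{O(\rho)}}{\sqrt n\,|S|}.$$

*Proof.* We first enclose each nonempty $S\subseteq N$ in a set $S^+$. Pick $a_0\in S$. For $i=1,\ldots,k+1$, let $a_i\in S$ be farthest from the affine hull of the earlier points, at distance $t_i$. Then $t_1\ge\dots\ge t_{k+1}\ge0$. Let $j$ be the number of indices $i\le k$ with $t_i\ge r$, and let $t=\max\{t_{j+1},r\}$. Let $e_1,\ldots,e_j$ be the Gram–Schmidt basis of $a_1-a_0,\ldots,a_j-a_0$.

Define $S^+$ as the set of $x\in N$ that lie within distance $t$ of the affine hull of $a_0,\ldots,a_j$ and satisfy $|\langle x-a_0,e_i\rangle|\le t_i$ for all $i\le j$. The greedy choice gives $S\subseteq S^+$.

Cover the box $\prod_{i\le j}[-t_i,t_i]$ by at most $\prod_{i\le j}(3t_i/t)$ cubes of side $t$. The points of $S^+$ that project into one cube have diameter at most $(\sqrt k+2)t$. By the packing bound,
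$$|S^+|\le\Big(\frac{4(\sqrt k+2)t}{r}\Big)^{\rho}\prod_{i\le j}\frac{3t_i}{t}\le\phi^{O(\rho)}\prod_{i\le j}\frac{t_i}{r}.$$
The last step holds because $t=r$ or $j=k\ge\rho$. Lemma 1 now bounds the probability in the statement by $(\phi\eta/r)^{O(\rho)}/|S^+|$.

Each $S^+$ is determined by $k+2$ points, so there are at most $n^{k+2}$ such sets. Assign the points of $N$ independently and uniformly to $\lceil\sqrt n\rceil$ groups. For a group $R$ and a set $X\subseteq N$, we have $\mathbb Ee^{|X\cap R|}\le e^{2|X|/\sqrt n}$. Hence
$$|X\cap R|\le2|X|/\sqrt n+\ell$$
fails with probability at most $n^{-k-4}$. By a union bound, some partition satisfies this inequality for all groups, for $X=N$ and for all sets $X=S^+$.

Fix such a partition. If $S\subseteq R$ and $|S|>2\ell$, then $|S|\le2|S^+|/\sqrt n+|S|/2$. So $|S^+|\ge\sqrt n\,|S|/4$. ∎

Now fix a group $R$ and a potential $u$, and put $\varepsilon=(K+1)r$. Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. For $x\in\mathbb R^{d+1}$, let
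$$S(x)=\Big\{a\in R:\ c_u(a,x)\le\min_{a'\in R}c_u(a',x)+\varepsilon\Big\}.$$

The set of points $x$ with $a\in S(x)$ need not be convex, so we interpolate through the extra dimension. Fix $a\in R$. Let $b'$ be an independent copy of $b$, and let $\lambda$ be independent and uniform in $[\frac1{2d},\frac1d]$. With $t=\|b-a\|$ and $t'=\|b'-a\|$, define
$$y=(1-\lambda)b+\lambda b',\qquad \bar t=(1-\lambda)t+\lambda t',\qquad \zeta=\bar t^{\,2}-\|y-a\|^2,\qquad w=(y,\sqrt\zeta).$$
The triangle inequality gives $\zeta\ge0$, and $\|w-a\|=\bar t$.

Call $(b,b')$ *regular* if the following hold:

- both points are short;
- $b'$ has distance at least $1$ from every line through $a$ and another point of $A\cup\{b\}$;
- $b$ has distance at least $1$ from the line through $a$ and $b'$.

A noisy point is within distance $1$ of a fixed line only if $d-1$ independent coordinates fall into prescribed intervals of length $2$. This has probability at most $e^{-(d-1)/3}$. So $(b,b')$ is irregular with probability at most $(n+3)e^{-(d-1)/3}\le n^{-2}$.

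**Lemma 3.** *If $(b,b')$ is regular and $a\in S(b)\cap S(b')$, then $a\in S(w)$, and $S(w)$ is $8\phi^3\varepsilon$-flat at $b'$.*

*Proof.* Fix $a'\in R\setminus\{a\}$, and let $f(x)=\|a'-x\|-\|a-x\|$. Consider the polynomial
$$Q_x(s)=(s+\|a-x\|)^2-\|a'-x\|^2=s^2+2s\|a-x\|+2\langle a'-a,x-a\rangle-\|a'-a\|^2.$$
The second expression shows that $Q_w=(1-\lambda)Q_b+\lambda Q_{b'}$. Evaluate this identity at $s=f(w)$, where $Q_w$ vanishes, and factor the differences of squares. We obtain
$$\mu\,(f(w)-f(b))+\mu'\,(f(w)-f(b'))=0,$$
where
$$\mu=(1-\lambda)\big(f(w)+t+\|a'-b\|\big),\qquad \mu'=\lambda\big(f(w)+t'+\|a'-b'\|\big).$$

Let $D=\|a-a'\|\le\Delta$. Since $|f(w)|\le D$, we have $0\le\mu\le3\phi$. Since $b'$ has distance at least $1$ from the line through $a$ and $a'$, we have $t'+\|a'-b'\|\ge\sqrt{D^2+4}$. Therefore
$$\mu'\ge\lambda\big(\sqrt{D^2+4}-D\big)\ge\frac{2\lambda}{D+1}\ge\phi^{-2}.$$
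It follows that $f(w)=(1-\theta)f(b)+\theta f(b')$ for some $\theta\in[\frac1{4\phi^3},1]$.

The same identity holds for $g_{a'}(x)=c_u(a',x)-c_u(a,x)+\varepsilon$, which differs from $f$ by a constant. By hypothesis $g_{a'}(b)\ge0$ and $g_{a'}(b')\ge0$, so
$$g_{a'}(w)\ge\theta\,g_{a'}(b')\ge0.$$
This holds for every $a'$, so $a\in S(w)$. If $a'\in S(w)$, then $g_{a'}(w)\le2\varepsilon$, and hence $0\le g_{a'}(b')\le8\phi^3\varepsilon$. The last bounds also hold for $a'=a$, which proves flatness. ∎

The next lemma lets us treat $w$ as independent of $a$ and $b'$. Let $p$ be the density of $b$. Let $\nu$ be the measure $p(y)\,dy\,d\zeta$ on the points $(y,\sqrt\zeta)$ with $0\le\zeta\le16$. Its total mass is $16$.

**Lemma 4.** *For every fixed $b'$ and every measurable set $Y\subseteq\mathbb R^{d+1}$,*
$$\Pr_{b,\lambda}\big[(b,b')\text{ is regular and }w\in Y\big]\le120\,d\,\nu(Y).$$

*Proof.* For a regular pair, convexity gives $\|y-b^0\|^2\le\|b-b^0\|^2+4\lambda d$, so $p(b)\le e^2p(y)$. Change variables from $(b,\lambda)$ to $(y,\lambda)$. On regular pairs the new density is
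$$2d\,(1-\lambda)^{-d}p(b)\le8e^2d\,p(y).$$

Let $\vartheta$ be the angle between $b-a$ and $b'-a$. For a regular pair,
$$\zeta=2\lambda(1-\lambda)\,tt'(1-\cos\vartheta)\le\lambda\|b-b'\|^2\le16.$$

Now hold $y$ fixed. Then $\bar t=\|y-a-\lambda(b'-a)\|+\lambda t'$ is a nondecreasing Lipschitz function of $\lambda$, with derivative $t'(1-\cos\vartheta)$. Hence $\zeta$ is nondecreasing in $\lambda$. Where the pair is regular,
$$\frac{\partial\zeta}{\partial\lambda}=2\bar t\,t'(1-\cos\vartheta)\ge tt'(1-\cos\vartheta)\ge\tfrac12(t\sin\vartheta)(t'\sin\vartheta)\ge\tfrac12.$$
Changing variables from $\lambda$ to $\zeta$ therefore gives density at most $16e^2d\,p(y)\le120\,d\,p(y)$. ∎

**Lemma 5.** *For every group and every fixed potential, $\mathbb E|S(b)|\le\phi^{O(\rho)}$.*

*Proof.* Let $q_a=\Pr[a\in S(b)]$, so that $q_a^2=\Pr[a\in S(b)\cap S(b')]$. Apply Lemma 3, then Lemma 4 for each value of $b'$, and exchange the order of integration. This gives
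$$q_a^2\le n^{-2}+120\,d\int_{\{w:\,a\in S(w)\}}\Pr_{b'}\big[b'\text{ short},\ a\in S(b'),\ S(w)\text{ is }8\phi^3\varepsilon\text{-flat at }b'\big]\,d\nu(w).$$
Where $|S(w)|\le2\ell$, bound the probability by $q_a$. Elsewhere use Lemma 2. We get $q_a^2\le q_ax_a+z_a$, with
$$x_a=120\,d\;\nu\{w: a\in S(w),\ |S(w)|\le2\ell\},\qquad z_a=n^{-2}+\frac{\phi^{O(\rho)}}{\sqrt n}\int_{\{w:\,a\in S(w)\}}\frac{d\nu(w)}{|S(w)|}.$$

The measure $\nu$ does not depend on $a$. Thus $\sum_ax_a=O(d\ell)$ and $\sum_az_a\le\phi^{O(\rho)}/\sqrt n$. The quadratic inequality implies $q_a\le x_a+\sqrt{z_a}$. By Cauchy–Schwarz,
$$\mathbb E|S(b)|=\sum_{a\in R}q_a\le O(d\ell)+\Big(|R|\sum_az_a\Big)^{1/2}\le\phi^{O(\rho)}.\qquad∎$$

*Proof* (**of Theorem 1**). Shift a $1$-Lipschitz potential so that its values lie in $[0,\Delta]$, and round them down to multiples of $r$. If $(a,b_j)$ was $Kr$-tight and $a$ lies in the group $R$, then $a\in S(b_j)$ for the rounded potential. There are at most $(1+\Delta/r)^{|R|}$ rounded potentials on $R$.

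For each of them, let $Z_u=\sum_j|S(b_j)|$. The terms are independent and lie in $[0,|R|]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{Z_u/|R|}\le e^{2\mathbb EZ_u/|R|}$. Jensen's inequality and Lemma 5 give
$$\mathbb E\max_uZ_u\le|R|\ln\sum_u\mathbb Ee^{Z_u/|R|}\le n\,\phi^{O(\rho)}+|R|^2\ln(1+\Delta/r).$$
Finally, $|R|^2\le n\phi^{O(1)}$, and there are at most $\lceil\sqrt n\rceil$ groups. ∎

## 3 EMD Query Algorithm

By Theorem 1, few pairs are nearly tight for the optimal dual potential. We do not know this potential, and the potential of a coarser instance need not be close to it. Our algorithm therefore works only with plans.

A *level-$i$ cell* is a set $X=P\times\{b\}$, where $P$ is a level-$i$ cluster and $b\in B$. Its *children* are the level-$(i+1)$ cells inside it. Let $\hat c(X)$ be the distance from the center of $P$ to $b$, rounded to a multiple of $r_i$, and let $e(X)=2r_i$. Every pair in $X$ has length within $e(X)$ of $\hat c(X)$.

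We maintain a partition $\mathcal F$ of $A\times B$ into cells. Let $\pi(X)$ be the mass that a plan $\pi$ puts on $X$. For a parameter $\tau>0$, define
$$\hat c(\pi)=\sum_{X\in\mathcal F}\hat c(X)\pi(X),\qquad E(\pi)=\sum_{X\in\mathcal F}e(X)\pi(X),\qquad M(\pi)=\sum_{X\in\mathcal F}\min\{e(X)\pi(X),\tau\},$$
$$F(\pi)=\hat c(\pi)-3E(\pi)-6M(\pi).$$
Note that $|\hat c(\pi)-\operatorname{cost}(\pi)|\le E(\pi)$.

**High-level idea of Algorithm 1.** The function $F$ is an optimistic estimate of the cost. Its last term gives a capped reward for each cell that is used. A minimizer therefore spreads its mass over the cells that could still matter, and we split those in which it collects the full reward. If the total reward is small, a bound $\gamma$ on the remaining uncertainty shrinks by a constant factor. Otherwise we double a budget $C$, which halves the cap.

> **Algorithm 1: Adaptive EMD Query Algorithm**
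>
> **Input:** weighted sets $A$ and $B$, and a threshold $T$.
>
> 1. Build the tree of Claim 1. Let $\mathcal F$ be the set of level-$0$ cells. Set $\gamma=16r_0$ and $C=1$.
> 2. Repeat the following round.
>    - (a) Set $\tau=\gamma/(48C)$, and find a plan $\pi_0$ minimizing $F$. Let $L=F(\pi_0)$ and $U=\hat c(\pi_0)+E(\pi_0)$.
>    - (b) If $L>T$, answer "above" and stop. If $U<T$, answer "below" and stop.
>    - (c) If $M(\pi_0)>\gamma/24$, the round is *rejected*: double $C$.
>    - (d) Otherwise the round is *accepted*: replace every cell with $e(X)\pi_0(X)\ge\tau$ by its children, and multiply $\gamma$ by $3/4$.

**Theorem 2.** *(i) On every input, every round satisfies $L\le\mathcal{EMD}(A,B)\le\operatorname{cost}(\pi_0)\le U$.*

*(ii) Consider a smoothed instance with $d\ge12\log n$. Fix $\delta>0$, and let $h=\log(2+\Delta/\delta)$. Take the time until the algorithm answers or reaches $U-L<\delta$, and maximize it over all thresholds and all weights of total at most $W$. The expectation of this maximum is at most*
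$$n^{3/2+o(1)}\,\phi^{O(\rho)}\,(h+\log W)^{O(1)}.$$
*In particular, every query with $|\mathcal{EMD}(A,B)-T|\ge\delta$ is answered within this time.*

**Remark 1.** (i) The algorithm is not told $\sigma$, $\rho$ or $\delta$. If Step 2(b) is replaced by the test $U-L<\delta$, it returns the EMD within $\delta$ and a plan of excess less than $\delta$, with the same time bound. The same test can report near-ties, like "Case 3" in [12].

(ii) The factor $\phi^{O(\rho)}$ includes $d^{O(\rho)}$. The bound stays truly subquadratic in $n$ as long as $\phi\le n^{c/\rho}$, for a small absolute constant $c>0$.

We need one claim and two lemmas. The claim is proved after the references.

**Claim 2.** *After $t$ accepted rounds, Step 2(a) takes time $(n+|\mathcal F|)\,n^{o(1)}(1+t+\log(CW))^{O(1)}$. It returns a plan with $O(n+|\mathcal F|)$ nonzero entries.*

**Lemma 6.** *At the start of every round,*
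$$8E(\pi)\le\operatorname{ex}(\pi)+\gamma\qquad\text{for all plans }\pi.\tag{1}$$
*Every round satisfies Theorem 2(i) and $\operatorname{ex}(\pi_0)\le\gamma+12M(\pi_0)$. Every accepted round satisfies $U-L\le3\gamma/2$.*

*Proof.* Write $V=\mathcal{EMD}(A,B)$ and $M_0=M(\pi_0)$. Every plan has $F(\pi)\le\operatorname{cost}(\pi)$, so $L\le V$. Clearly $V\le\operatorname{cost}(\pi_0)\le U$.

Initially $E(\pi)=2r_0$, so (1) holds. Suppose that it holds at the start of a round. Then
$$V\ge F(\pi_0)\ge\operatorname{cost}(\pi_0)-4E(\pi_0)-6M_0\ge V+\tfrac12\operatorname{ex}(\pi_0)-\tfrac12\gamma-6M_0.\tag{2}$$
This gives $\operatorname{ex}(\pi_0)\le\gamma+12M_0$. By (1) again,
$$U-L=4E(\pi_0)+6M_0\le\gamma+12M_0,$$
which is at most $3\gamma/2$ in an accepted round.

It remains to show that an accepted round preserves (1). Let $E_{\rm keep}(\pi)$ be the part of $E(\pi)$ that comes from the cells that are not split. Take any plan $\pi$, and let $\pi_s=(1-s)\pi_0+s\pi$ for small $s>0$.

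A cell that is not split contributes exactly $e(X)\pi_s(X)$ to $M(\pi_s)$. A split cell contributes at least $(1-s)\tau$. Hence $M(\pi_s)\ge(1-s)M_0+sE_{\rm keep}(\pi)$. Since $F(\pi_0)\le F(\pi_s)$, it follows that
$$F(\pi_0)\le\hat c(\pi)-3E(\pi)-6E_{\rm keep}(\pi)\le\operatorname{cost}(\pi)-2E(\pi)-6E_{\rm keep}(\pi).$$

In an accepted round, (2) gives $F(\pi_0)\ge V-3\gamma/4$. Splitting a cell divides its error by $4$, so the new error function $E'$ satisfies
$$8E'(\pi)=2E(\pi)+6E_{\rm keep}(\pi)\le\operatorname{ex}(\pi)+\tfrac34\gamma.\qquad∎$$

By linear programming duality, there is a potential $u$ whose slacks
$$s(a,b)=c_u(a,b)-\min_{a'\in A}c_u(a',b)$$
satisfy $\sum_{a,b}\pi(a,b)s(a,b)=\operatorname{ex}(\pi)$ for every plan. We may take $u$ to be $1$-Lipschitz: given an optimal dual pair $(u,v)$, replace $u(a)$ by $\min_b(\|a-b\|-v(b))$.

Call a cell $X$ *critical* if
$$120\,e(X)>\delta/2+\min_{(a,b)\in X}s(a,b).$$
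Let $Z^*$ be the number of critical cells over all levels.

**Lemma 7.** *A round with $\gamma\ge\delta/2$ and $C\ge Z^*$ is not rejected.*

*Proof.* The critical cells contribute at most $\tau Z^*\le\gamma/48$ to $M_0=M(\pi_0)$. The other cells contribute at most $(\operatorname{ex}(\pi_0)+\delta/2)/120$. By Lemma 6,
$$M_0\le\frac\gamma{48}+\frac{2\gamma+12M_0}{120}.$$
This rearranges to $M_0\le\gamma/24$. ∎

*Proof* (**of Theorem 2**). Part (i) is in Lemma 6. For part (ii), end the run as soon as $U-L<\delta$. At that point, a threshold at distance at least $\delta$ from the EMD lies outside $[L,U]$, so the query is answered.

If $\delta>32r_0$, the first round has $U-L\le10E(\pi_0)=20r_0<\delta$. Otherwise $\gamma\ge\delta/2$ initially. This remains true, because by Lemma 6 we decrease $\gamma$ only when $3\gamma/2\ge\delta$. So there are $O(h)$ accepted rounds.

By Lemma 7, we always have $C\le\max\{1,2Z^*\}$. An accepted round splits at most $M(\pi_0)/\tau\le2C$ cells. The total number of cells created is therefore at most
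$$n+2^{O(\rho)}h\,(1+Z^*).\tag{3}$$

A critical level-$i$ cell has $r_i>\delta/480$, so only $O(h)$ levels contain critical cells. In particular $Z^*=O(n^2h)$, and there are $O(\log(nh))$ rejected rounds.

The function $s(\cdot,b)$ is $2$-Lipschitz. So if $P\times\{b\}$ is critical at level $i$ and $p$ is the center of $P$, then $(p,b)$ is $242r_i$-tight. The level-$i$ centers are $(r_i/100)$-separated and independent of the noise. Apply Theorem 1 at each level with $K=24200$. Since that theorem covers all $1$-Lipschitz potentials at once,
$$\mathbb E\max_{\text{weights}}Z^*\le n^{3/2}\phi^{O(\rho)}h^2.$$
Each new cell needs one distance, which takes $O(d)$ time. Now (3), Claim 1 and Claim 2 give the stated bound. ∎

**Corollary 1.** *Consider a smoothed instance with $d\ge12\log n$, $|A|=|B|=n$ and unit weights, where $A$ is $r$-separated. Given $r$ and $\phi$, we can find a perfect matching that has minimum length with probability at least $1-1/n$. The expected time is $n^{3/2+o(1)}\phi^{O(\rho)}\log^{O(1)}(2+\Delta/r)$.*

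*Proof.* Compute a plan of excess less than $\delta=r/(n^6\phi^3)$. Its support contains a perfect matching of no greater cost, which one more minimum cost flow computation finds. The total length of this matching is within $n\delta$ of the minimum.

Let $-u_j(a)$ be the minimum length of a perfect matching between $A\setminus\{a\}$ and $B\setminus\{b_j\}$. This potential is independent of $b_j$. The value $c_{u_j}(a,b_j)$ is the minimum length of a perfect matching that contains $(a,b_j)$.

If our matching is not optimal, it differs from an optimal one at some $b_j$. Then some pair $\{a,a'\}$ is $n\delta$-flat at $b_j$ for $u_j$. By Lemma 1 and a union bound, this has probability at most $ne^{-d/2}+n^4\phi^3\delta/r\le1/n$. ∎

## 4 Lower Bounds

In the Orthogonal Vectors problem, we are given two lists of $m$ vectors in $\{0,1\}^D$ and must decide whether some vector of the first is orthogonal to some vector of the second. We use the *Orthogonal Vectors Conjecture* in the following form: for $D=\lceil\log^2m\rceil$ and every $\epsilon>0$, no bounded-error algorithm solves this problem in $O(m^{2-\epsilon})$ time. It follows from the randomized Strong Exponential Time Hypothesis [23]. By splitting the first list, it implies that lists of sizes $\lceil\sqrt m\rceil$ and $m$ cannot be handled in $O(m^{3/2-\epsilon})$ time.

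**Theorem 3.** *Assume the Orthogonal Vectors Conjecture, and let $\epsilon>0$. Consider queries in which $A$ has doubling dimension $O(1)$, $12\log n\le d=O(\log^2n)$, $W\le n^{O(1)}$, and the gap is at least $\Delta/n^{O(1)}$.*

*(i) No bounded-error algorithm answers them in expected time $O(n^{3/2-\epsilon})$ on all smoothed instances with $\phi=\operatorname{polylog}n$. As in Definition 3, the weights and the threshold may depend on the noise.*

*(ii) Without noise, no bounded-error algorithm answers them in time $O(n^{2-\epsilon})$.*

*Proof.* (i) Let the lists be $x_1,\ldots,x_k$ and $y_1,\ldots,y_m$, with $k=\lceil\sqrt m\rceil$ and $m$ large. Put $d=D+3$, $R=\sqrt{D+1}$ and $\sigma=1/(80d)$. In $\mathbb R^{D+1}$, define
$$v_0=0,\qquad v_i=(-2x_i,1),\qquad z_j=(y_j,1).$$
Then $\|v_i\|\le2R$. For $i\ge1$, the product $\langle v_i,z_j\rangle$ equals $1$ if $x_i\perp y_j$, and is at most $-1$ otherwise.

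**The points.** Before the noise, $B$ has $m$ *real* points $(0,z_j,\sqrt{R^2-\|z_j\|^2})$ and $m$ *dummy* points $(0,0,R)$. Divide $[-1,1]$ into $J=\lceil20Rk\rceil$ equal *windows*, numbered from left to right. For each window $t$, the set $A$ has a *block* of points
$$a_{t,i}=\kappa\,\big(R(m^4t+i),\,v_i,\,0\big),\qquad0\le i\le k,\quad\text{where }\kappa=m^{-11}.$$
Projection onto the first coordinate changes the distances in $A$ by at most a constant factor, so $\rho=O(1)$. Also $n=O(m\log m)$ and $\phi=\operatorname{polylog}n$.

For a perturbed point $b$, let $\tilde b=Rb/\|b\|$. With probability $1-o(1)$, all Gaussian vectors $\xi_j$ have norm at most $2\sqrt d$, and then
$$\|\tilde b-b^0\|\le4\sigma\sqrt d\le\frac1{20R}.\tag{4}$$
Assign $b$ to the window that contains the first coordinate $\tilde b_1$.

In this range, with the other coordinates fixed, $\tilde b_1$ increases with the first Gaussian coordinate at rate at least $\sigma/2$. So with probability $1-o(1)$, the values $\tilde b_1$ are $m^{-3}$-separated. They are also identically distributed, because all unperturbed points have norm $R$ and first coordinate $0$. By exchangeability, a given real point shares its window with a dummy with probability $1-O(J/m)$.

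**The weights.** Consider a window $t$ that contains a dummy and $s\ge1$ real points. Give each of these real points weight $1$, and give one dummy $b^*$ in the window weight $k$. Give $a_{t,0}$ weight $s$, and give each other point of block $t$ weight $1$. All remaining weights are $0$. Thus $W\le m^{1+o(1)}$.

Let $\pi^\circ$ be the plan that, in each such window, joins $a_{t,0}$ to the real points and the rest of the block to $b^*$.

**The optimal plan.** Call $\langle a,\tilde b\rangle/\kappa$ the *profit* of $(a,b)$. For large $m$,
$$0\le\|a-b\|-\Big(\|b\|-\frac{\langle a,\tilde b\rangle}R\Big)\le\frac{\|a\|^2}{2\|b\|}\le\frac{0.1\,\kappa}{RW}.\tag{5}$$
Up to this error, minimizing cost is the same as maximizing profit.

A plan of maximum profit has no *inversion*, that is, no two used pairs in which the earlier block is joined to the later window. Indeed, exchanging the partners would gain at least $R(m^4-k)m^{-3}-8R^2>0$ per unit of mass. Each block has the same weight as its window, so such a plan joins every block only to its own window.

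For a plan $\pi$ of this form, the profit exceeds that of $\pi^\circ$ by
$$\sum_{t}\ \sum_{i\ge1}\ \sum_{\text{real }b_j\text{ in window }t}\pi(a_{t,i},b_j)\,\frac{\langle a_{t,i}-a_{t,0},\ \tilde b_j-\tilde b^*\rangle}{\kappa}.$$
By (4) and the width of the windows, the last fraction is within $0.3$ of $\langle v_i,z_j\rangle$.

If there is no orthogonal pair, $\pi^\circ$ therefore has maximum profit. If $x_i\perp y_j$, then $b_j$ has positive weight with probability $1-o(1)$, and one exchange gains at least $0.7/W$. Set
$$T=\operatorname{cost}(\pi^\circ)-\frac{0.35\,\kappa}{RW}.$$
By (5), the EMD is above $T$ in the first case and below $T$ in the second. In both cases the gap is at least $0.25\kappa/(RW)$.

The reduction takes $m^{1+o(1)}$ time and needs only $O(\log m)$ bits of precision. Stop the query algorithm after a large constant multiple of its expected running time. This solves the unbalanced Orthogonal Vectors problem in $m^{3/2-\epsilon+o(1)}+m^{1+o(1)}$ time, a contradiction.

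(ii) Use the same construction with $\sigma=0$ and $k=m$. Now every $\tilde b_1$ equals $0$, so one block suffices and $n=O(m)$. The same query decides Orthogonal Vectors on two lists of size $m$. ∎

## 5 Future Work

When a set of constant doubling dimension is compared with a noisy set, with $d\ge12\log n$ and $\phi=n^{o(1)}$, close EMD queries take expected time $n^{3/2+o(1)}$, up to factors polynomial in the bit precision. This exponent is conditionally optimal in our model.

Several questions remain. Our lower bound chooses the weights after the noise, and we do not know whether unit weights are easier. We have not optimized the factor $\phi^{O(\rho)}$, and we do not know whether $d\ge12\log n$ can be replaced by a condition that depends only on $\rho$. Finally, we have run no experiments. Any minimum cost flow solver can be used in Step 2(a), so the refinement rule could be tested inside existing multiscale codes.

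## 6 Proof of Claim 2

Direct the edges of the tree of Claim 1 toward the root, with cost $0$ and capacity $1$. Give each leaf $a$ the supply $\alpha_a/W$. Add a node for each $b\in B$, with demand $\beta_b/W$. For every cell $X=P\times\{b\}$ of $\mathcal F$, add two arcs from the node of $P$ to $b$:

- one with unit cost $\hat c(X)-9e(X)$ and capacity $\min\{1,\tau/e(X)\}$;
- one with unit cost $\hat c(X)-3e(X)$ and capacity $1$.

Sending mass $x\le1$ through these two arcs as cheaply as possible costs
$$(\hat c(X)-3e(X))\,x-6\min\{e(X)x,\tau\}.$$
This is exactly the contribution of $X$ to $F$.

Since $\mathcal F$ partitions $A\times B$, every path from a leaf $a$ to a node $b$ uses an arc of the unique cell that contains $(a,b)$. So every plan gives a flow with the same cell masses. Conversely, a path decomposition of a flow gives a plan with the same cell masses. Hence a minimum cost flow minimizes $F$.

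To extract a sparse plan, process the tree from the leaves upward, keeping at each node a linked list of the unused supplies below it. Serve the outgoing cell arcs from the front of the list, and then append the rest to the parent's list. Each step exhausts a point or an arc. So there are $O(n+|\mathcal F|)$ steps and nonzero entries.

It remains to make the data integral. After $t$ accepted rounds, all cells have level at most $t$, so all costs are multiples of $r_t$. Subtract the level-$0$ value $\hat c(A\times\{b\})$ from every arc entering $b$. This changes the objective by a constant and leaves costs of magnitude $O(r_0)=O(4^tr_t)$. All supplies, demands and capacities are multiples of $1/(6\cdot4^tCW)$. After scaling, all data are integers with $O(1+t+\log(CW))$ bits.

The deterministic algorithm of [8] computes an exact minimum cost flow on $m$ arcs in time $m^{1+o(1)}\log U_{\max}\log C_{\max}$, where the integral demands and capacities are bounded by $U_{\max}$ and the integral costs by $C_{\max}$, in absolute value. Here $m=O(n+|\mathcal F|)=O(n^2)$, which proves the claim. ∎
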